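# Exact Tolerance to Prediction-Horizon Errors in Output-Feedback Control of Linear Systems with Long, Order-Preserving Time-Varying Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictor feedback for a known time-varying input delay needs a prediction horizon that usually has to be approximated. Bhan, Krstić and Shi give an exponential stability theorem for linear plants under uniformly small horizon errors, with a certified threshold that vanishes exponentially as the delays lengthen. In this work, we determine the true threshold, after completing their law causally for overestimated horizons. If the input delay preserves the order of the inputs, every error bound below a margin of the delay-free loop is tolerated, however long and fast the bounded delays are. This condition is also necessary when the input delay is at least as long as the error bound. We then dispense with uniform accuracy. Under two-sided rate bounds on the input delay and a bounded completion rule, a long-run mean-square error of order $\ln D/D$ is tolerated, where $D$ bounds the delays. This order is optimal for exponentially unstable plants whose input delay stays comparable to $D$. For the benchmark plant of Bhan et al. with delays of length 3, the certified uniform tolerance rises from below $2\times10^{-11}$ to $0.221$ under the best completion rule, and the exact value is below $0.233$.

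## 1. Introduction

Networks, transport processes and computation all place time-varying delays between a controller and its plant. The standard remedy for a long input delay is to feed back a prediction of the state [2, 3]. When the delay varies, the prediction must reach the instant at which the present input will arrive, and finding that instant means inverting the delay-time map [4]. Prediction-based designs with both input and output delays are studied in [5].

Bhan, Krstić and Shi [1] approximate this horizon by numerical integration or by a neural operator. Their main result [1, Theorem 4] asserts global exponential stability when the horizon error stays below some $\epsilon^*>0$, for $C^1$ delays with bounded rates below one. For equal constant delays $D$, the threshold certified there is $O(e^{-\|A\|D})$. The error must also be small at every instant, although the network is trained in mean square.

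Related robustness results concern other perturbations. Approximation of the predictor map for a constant delay is treated in [6]. Uncertainty in the delay itself is treated under uniform bounds in [7, 8] and under moving-average bounds in [9]. Predictors built on the current delay or on a constant delay are analyzed in [10, 11], under average conditions involving the delay rate.

In this work, we use the fact that a predictor with a correct model and too short a horizon still predicts correctly, only for the wrong instant. Transferring a property of the delay-free loop through an exact predictor is a familiar idea; see [12] for sampled-data feedback. Here the transfer works in both directions, which makes sharp results possible. The contributions are as follows:

- *We find the exact uniform tolerance (Theorem 1).* For order-preserving input delays, a margin of the delay-free loop gives a sufficient condition that does not involve the delays. It is necessary for error bounds not exceeding the minimum input delay. No rate bounds are needed, and the input delay may be discontinuous.

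- *We find the sharp order of the tolerance in the mean (Theorem 2).* Under two-sided rate bounds and a bounded completion rule, a mean $p$-th power error of order $\ln D/D$ is tolerated, even if the error is sometimes as large as the delay. For exponentially unstable plants with input delay comparable to $D$, this order cannot be improved.

- *We give two inexpensive implementations.* One generates a sufficiently accurate horizon for all time, for order-preserving delays, without any inversion (Corollary 1). The other adds a single test to the law and makes the mean tolerance independent of the delay length (Theorem 2(c)).

As in [1], the delay functions are known and the integrals in the law are evaluated exactly.

**Notation:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $r^\pm=\max\{\pm r,0\}$. The maximum norm of an initial history $x_0$ is $\|x_0\|_\infty$. Differential equations hold almost everywhere. "The matrices" means $A,B,C,K,L,F$ below.

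## 2. Output-feedback control design

Consider the plant

$$\dot Z(t)=AZ(t)+BU(\phi_1(t)),\qquad Y(t)=CZ(\phi_2(t)),\tag{1}$$

where $Z\in\mathbb R^n$, $U\in\mathbb R^m$ and $\phi_i(t)=t-D_i(t)$. The gains $K,L$ are such that $A_c=A+BK$ and $A_o=A-LC$ are Hurwitz. Fix $\alpha_c,\alpha_o>0$ such that $e^{\alpha_ct}\|e^{A_ct}\|$ and $e^{\alpha_ot}\|e^{A_ot}\|$ are bounded for $t\ge0$.

**Assumption 1.** The input delay $D_1:\mathbb R\to[\underline D,\bar D]$ is Borel measurable, with $0<\underline D\le\bar D<\infty$. The measurement delay $D_2:[0,\infty)\to[0,\bar D]$ is locally absolutely continuous.

Define the exact horizon $\psi$ and the reordering span $\rho$ by

$$\sigma(t)=\inf\{s:\phi_1(s)\ge t\},\qquad \psi(t)=\sigma(t)-t,\qquad \rho=\sup_s\,[s-\sigma(\phi_1(s))].\tag{2}$$

Then $\sigma$ is nondecreasing, $\underline D\le\psi\le\bar D$, and $\sigma(\phi_1(s))\le s$. We call the input delay *order-preserving* if $\phi_1$ is strictly increasing. In that case $\sigma(\phi_1(s))=s$ and $\rho=0$. The delays of [1] are of this kind, with $\sigma=\phi_1^{-1}$.

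An *approximate horizon* is a bounded Borel function $\hat\psi:[0,\infty)\to[0,\infty)$. Put $\ell=\min\{\hat\psi,\psi\}$. The controller has the three stages of [1].

1. An observer estimates the delayed state:
$$\dot\xi(t)=\phi_2'(t)\big[A\xi(t)+BU(\phi_1(\phi_2(t)))+L(Y(t)-C\xi(t))\big].\tag{3a}$$

2. The estimate is carried to the present:
$$\hat Z(t)=e^{AD_2(t)}\xi(t)+\int_{\phi_2(t)}^te^{A(t-s)}BU(\phi_1(s))\,ds.\tag{3b}$$

3. It is carried over the approximate horizon and fed back:
$$\hat P(t)=e^{F(\hat\psi(t)-\ell(t))}\Big[e^{A\ell(t)}\hat Z(t)+\int_t^{t+\ell(t)}e^{A(t+\ell(t)-s)}BU(\phi_1(s))\,ds\Big],\tag{3c}$$
$$U(t)=K\hat P(t).\tag{3d}$$

When $\hat\psi\le\psi$, this is exactly the law of [1] with $\hat\psi$ in place of $\psi$. When $\hat\psi>\psi$, that law asks for inputs that have not yet been generated, so it needs a causal completion. The matrix $F\in\mathbb R^{n\times n}$ specifies one. The controller integrates $dq/ds=Aq+BU(\phi_1(s))$ from $q(t)=\hat Z(t)$. If it reaches a sample that is not in memory, it continues with $dq/ds=Fq$ up to $t+\hat\psi(t)$. Thus $\psi$ is not needed in advance.

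The choice $F=A$ reads missing samples as zero, $F=0$ stops the prediction, and $F=A_c$ continues with the nominal feedback.

**Assumption 2.** The input delay is order-preserving, or $F=0$.

The analysis in [1, Eq. (38)] keeps the exact $\psi$ in the argument of the distributed input. We analyze (3) itself, and our proofs use no estimate from [1].

The initial data are $\xi(0)$, a bounded Borel input on $[-2\bar D,0)$, and a trajectory $Z$ of (1) on $[-\bar D,0]$ driven by that input. We measure solutions by

$$\Gamma(t)=|Z(t)|^2+|Z(t)-\hat Z(t)|^2+\sup_{\phi_*(t)\le\theta\le t}|U(\theta)|^2,\qquad \phi_*(t)=\inf_{s\ge t}\phi_1(s).\tag{4}$$

For order-preserving delays, $\phi_*=\phi_1$ and $\Gamma$ is the functional of [1]. Requiring the history to satisfy (1) is necessary for an estimate in terms of $\Gamma(0)$. Otherwise $\Gamma(0)$ could vanish while nonzero measurements are still in transit.

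## 3. The horizon error as a perturbation of the delay-free loop

We compare the closed loop with the equation

$$\dot x(s)=Ax(s)+BKe^{F\delta^+(s)}x(s-\delta^-(s)),\tag{5}$$

in which neither $D_1$, $D_2$ nor the observer appears.

**Definition 1 (Horizon margin).** A number $\epsilon\ge0$ is *admissible* if there are $M_0,\alpha>0$ such that

$$|x(s)|\le M_0e^{-\alpha s}\|x_0\|_\infty,\qquad s\ge0,\tag{6}$$

for every Borel $\delta$ with $|\delta|\le\epsilon$ and every solution of (5) with continuous history $x_0$ on $[-\epsilon,0]$. The *horizon margin* $\epsilon_F^*\in[0,\infty]$ is the supremum of the admissible numbers.

The margin depends only on $A$, $BK$ and $F$. In particular, $\epsilon_0^*$ is the classical fast-varying delay margin of $\dot x(s)=Ax(s)+BKx(s-\tau(s))$. Taking $\delta\le0$ shows that $\epsilon_F^*\le\epsilon_0^*$.

**Lemma 1.** *We have $\epsilon_F^*>0$, and $\epsilon$ is admissible if and only if $\epsilon<\epsilon_F^*$. Let $G(\zeta)=(\zeta I-A_c)^{-1}B$ and*

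$$\gamma=\sup_{\omega\in\mathbb R}\|\omega KG(i\omega)\|,\qquad \gamma_F(r)=\sup_{\omega\in\mathbb R}\|KFe^{Fr}G(i\omega)\|.$$

*Then $\epsilon$ is admissible whenever*

$$\epsilon^2\gamma^2+\epsilon\int_0^\epsilon\gamma_F(r)^2\,dr<1.\tag{7}$$

The proof is in the Appendix. For $F=0$, condition (7) reads $\epsilon\gamma<1$, which is the small-gain criterion of Kao and Lincoln [13].

We now record the horizon error at the time $s\ge0$ when the input arrives. Put $\delta(s)=0$ if $\phi_1(s)<0$. If $t=\phi_1(s)\ge0$, put

$$\delta(s)=\begin{cases}\hat\psi(t)-\psi(t),&\text{if the input delay is order-preserving},\\ t+\ell(t)-s,&\text{otherwise}.\end{cases}\tag{8}$$

In both cases, (2) and Assumption 2 give

$$t+\ell(t)=s-\delta^-(s),\qquad e^{F(\hat\psi(t)-\ell(t))}=e^{F\delta^+(s)},\qquad |\delta(s)|\le|\hat\psi(t)-\psi(t)|+\rho.\tag{9}$$

In particular, $\delta^-(s)\le\min\{s,\bar D\}$ for all $s\ge0$.

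**Lemma 2 (Equivalence with the delay-free loop).** *Let Assumptions 1 and 2 hold, and write $\tilde Z=Z-\hat Z$.*

*(a) Let $g\ge1$ bound $\|e^{F(\hat\psi(t)-\ell(t))}\|$ for $t\ge0$. The closed loop (1), (3) has a unique solution on $[0,\infty)$. With $\delta$ as in (8), there is a function $d$ such that*

$$\hat P(t)=e^{F(\hat\psi(t)-\ell(t))}\big[Z(t+\ell(t))-e^{A\ell(t)}\tilde Z(t)\big],\tag{10}$$

$$\dot Z(s)=AZ(s)+BKe^{F\delta^+(s)}Z(s-\delta^-(s))+d(s),\tag{11}$$

$$|\tilde Z(s)|+|d(s)|\le M_1e^{-\alpha_os}\sqrt{\Gamma(0)},\tag{12}$$

*where $M_1$ depends only on the matrices, $g$ and $\bar D$.*

*(b) Conversely, let the input delay be order-preserving. Let $\delta$ be any Borel function with $|\delta|\le\underline D$, and let $x$ solve (5) with continuous history $x_0$. Then $\hat\psi=\psi+\delta\circ\sigma$ is an approximate horizon for which some closed-loop solution has $Z=x$ on $[0,\infty)$ and $\Gamma(0)\le M_2\|x_0\|_\infty^2$. The constant $M_2$ is independent of $\delta$ and $x_0$.*

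*Proof.* (a) First let $U$ be any locally bounded Borel input. The substitution rule

$$\int_{\phi_2(0)}^{\phi_2(t)}f(s)\,ds=\int_0^tf(\phi_2(r))\phi_2'(r)\,dr$$

holds for continuous $f$, whether or not $\phi_2$ is monotone. It is preserved under bounded pointwise limits, so it holds for locally bounded Borel $f$. Apply it to the right side of the state equation in (1). It shows that $\tilde\xi=Z\circ\phi_2-\xi$ is absolutely continuous and solves $\dot{\tilde\xi}=\phi_2'A_o\tilde\xi$. Variation of constants in (1) gives $\tilde Z=e^{AD_2}\tilde\xi$, and hence

$$\tilde Z(t)=e^{AD_2(t)}e^{A_o(\phi_2(t)-\phi_2(0))}e^{-AD_2(0)}\tilde Z(0).\tag{13}$$

Since $|\phi_2(t)-\phi_2(0)-t|\le\bar D$, this proves the bound on $\tilde Z$. Variation of constants on $[t,t+\ell(t)]$ gives (10), still for an arbitrary input.

Now impose $U=K\hat P$. If $t=\phi_1(s)\ge0$, then (9) and (10) give (11) with

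$$d(s)=-BKe^{F\delta^+(s)}e^{A\ell(t)}\tilde Z(t).$$

This obeys (12) because $t\ge s-\bar D$. If $\phi_1(s)<0$, then $s<\bar D$ and (11) holds with $d(s)=BU(\phi_1(s))-BKZ(s)$, where $|U(\phi_1(s))|^2\le\Gamma(0)$. Grönwall's inequality bounds $\max_{[0,\bar D]}|Z|$ by a constant times $\sqrt{\Gamma(0)}$, which completes (12).

By (13), equation (11) is a linear retarded equation for $Z$ alone, with bounded Borel coefficients and a forcing fixed by the initial data. Picard iteration gives it a unique global solution. Defining $U$ from (10), (13) and (3d), and then $\xi$ from (3a), gives a solution of (1), (3) by the identities just proved. Hence the closed-loop solution exists and is unique.

(b) We have $\hat\psi\ge0$ because $\psi\ge\underline D$. Let $u(s)=Ke^{F\delta^+(s)}x(s-\delta^-(s))$. Set $U(t)=u(\sigma(t))$ for $t\ge\phi_1(0)$, and $U=0$ earlier. Since $\sigma(\phi_1(s))=s$, the function $Z=x$ solves (1) for $s\ge0$.

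Extend $Z$ backward by (1) and take $\xi(0)=Z(\phi_2(0))$, so that $\tilde Z\equiv0$. For $t\ge0$ we have $\hat\psi(t)-\ell(t)=\delta^+(\sigma(t))$ and $t+\ell(t)=\sigma(t)-\delta^-(\sigma(t))$. Thus (10) gives $K\hat P(t)=u(\sigma(t))=U(t)$.

Finally, $\Gamma(0)$ involves $x$ only up to time $\bar D$, so Grönwall's inequality gives the stated bound. ∎

## 4. Exponential stability of the closed loop

The main result is the following.

**Theorem 1 (Uniform errors).** *Let Assumptions 1 and 2 hold. Say that $\epsilon\ge0$ is tolerated if there are $M,\mu>0$ such that*

$$\Gamma(t)\le Me^{-\mu t}\Gamma(0),\qquad t\ge0,\tag{14}$$

*for all approximate horizons with $\sup_t|\hat\psi(t)-\psi(t)|\le\epsilon$ and all solutions of (1), (3).*

*(a) If $\epsilon+\rho<\epsilon_F^*$, then $\epsilon$ is tolerated. The rate $\mu$ depends only on the matrices and $\epsilon+\rho$. The constant $M$ depends also on $\bar D$.*

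*(b) If the input delay is order-preserving and $\epsilon\le\underline D$, then $\epsilon$ is tolerated if and only if $\epsilon<\epsilon_F^*$.*

*(c) If only underestimates $\hat\psi\le\psi$ are allowed, then (a) and (b) hold with $\epsilon_0^*$ in place of $\epsilon_F^*$.*

Part (b) applies to each fixed pair of delays. It shows that all order-preserving delays with $\underline D\ge\epsilon_F^*$ have the same tolerance. By (c), when $\underline D\ge\epsilon_0^*$, no rule for overestimated horizons, of the form (3c) or otherwise, can do better than $F=0$.

The theorem does not claim robustness to errors in the delay itself. The function $\phi_1$ under the integral in (3c) is exact, and only the endpoint is wrong.

The approximation theorems of [1] hold on finite intervals. Theorem 1 allows a simple scheme whose step depends neither on the time interval nor on the delays.

**Corollary 1.** *Let Assumption 1 hold with an order-preserving input delay, and let $0<h<\epsilon_0^*$. Then (14) holds for*

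$$\hat\psi(t)=(kh-t)^+,\qquad \phi_1(kh)\le t<\phi_1((k+1)h),\quad k=0,1,\dots\tag{15}$$

Indeed, $\sigma(t)\in[kh,(k+1)h]$ on the $k$-th interval, so $0\le\psi-\hat\psi\le h$. Generating (15) takes one evaluation of $D_1$ per step.

We next consider errors that are small only on average. For $p\ge1$, define

$$E_p(\hat\psi)=\limsup_{t\to\infty}\frac1t\int_0^t|\hat\psi(\theta)-\psi(\theta)|^p\,d\theta.$$

To compare averages over sending and arrival times, we use rate bounds of the kind assumed in [1], on the input delay only:

$$\pi_2(s'-s)\le\phi_1(s')-\phi_1(s)\le(s'-s)/\pi_3\quad\text{for }s<s',\qquad\pi_2,\pi_3>0.\tag{16}$$

**Theorem 2 (Errors small in the mean).** *Let Assumption 1 and (16) hold, and let $p\ge1$. Suppose that $\sup_{r\ge0}\|e^{Fr}\|<\infty$, as for $F=0$ or $F=A_c$. There are $k_1,k_2,D_0>0$, depending only on the matrices and $p$, with the following properties.*

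*(a) If $\bar D\ge2$ and*
$$E_p(\hat\psi)<k_1\pi_2\frac{\ln\bar D}{\bar D},$$
*then all solutions satisfy (14), with $M,\mu$ that may depend on $\hat\psi$ and the delays.*

*(b) If $A$ has an eigenvalue with positive real part and $\underline D\ge D_0$, there is an approximate horizon $0\le\hat\psi\le\psi$ with*
$$E_p(\hat\psi)\le\frac{k_2}{\pi_3}\frac{\ln\underline D}{\underline D}$$
*for which the closed loop has an unbounded solution.*

*(c) Fix $\eta\in(0,\epsilon_F^*)$, and replace (3d) by $U(t)=0$ whenever $\phi_1(t+\hat\psi(t)+\eta)<t$. Then the conclusion of (a) holds whenever $E_p(\hat\psi)<k_3\pi_2$, where $k_3>0$ depends only on the matrices, $p$ and $\eta$.*

Thus, for an exponentially unstable plant with fixed $\pi_2$, $\pi_3$ and $\bar D/\underline D$, the root-mean-square tolerance of (3) has exact order $\sqrt{\ln\bar D/\bar D}$.

*Proof of Theorem 1.* We first derive an estimate that charges only the times at which the error exceeds an admissible level. It will serve for both theorems.

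**Step 1: An estimate for arbitrary errors.** Fix an admissible $\eta$, and choose its rate $\alpha$ in (6) smaller than $\alpha_o$. Let $\delta$ be given by (8), and put

$$\mathcal B=\{s\ge0:|\delta(s)|>\eta\},\qquad\delta_0=(1-\mathbf 1_{\mathcal B})\delta.$$

Let $X(\cdot,r)$ be the fundamental matrix of (5) with error $\delta_0$, that is, the solution equal to $I$ at time $r$ and to $0$ earlier. On $[r,r+\eta]$ it is continuous, and Grönwall's inequality bounds it independently of $r$ and $\delta_0$. Applying (6) from time $r+\eta$ and enlarging $M_0$, we get

$$\|X(s,r)\|\le M_0e^{-\alpha(s-r)}.$$

Here $M_0$ and $\alpha$ depend only on the matrices and $\eta$.

By (11), $Z$ solves (5) with error $\delta_0$ and additive forcing $d+f$, where

$$f(s)=\mathbf 1_{\mathcal B}(s)BK\big[e^{F\delta^+(s)}Z(s-\delta^-(s))-Z(s)\big].$$

No value of $Z$ at a negative time occurs. The variation-of-constants formula [14, Ch. 6] therefore reads

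$$Z(s)=X(s,0)Z(0)+\int_0^sX(s,r)[d(r)+f(r)]\,dr.$$

Let $0<\beta\le\alpha$, and define

$$V(s)=\max_{0\le r\le s}e^{\beta r}|Z(r)|,\qquad\kappa=(1+g)M_0\max\{1,\|BK\|\}.$$

Using (12), we obtain

$$V(s)\le M_0\Big(1+\frac{M_1}{\alpha_o-\alpha}\Big)\sqrt{\Gamma(0)}+\kappa\int_0^s\mathbf 1_{\mathcal B}(r)e^{\beta\delta^-(r)}V(r)\,dr.$$

By Grönwall's inequality, $|Z(s)|$ is at most a constant times $e^{-\beta s+\kappa J(s)}\sqrt{\Gamma(0)}$, where

$$J(s)=\int_0^s\mathbf 1_{\mathcal B}(r)e^{\beta\delta^-(r)}\,dr.$$

The second term of $\Gamma(t)$ is bounded by (12). For the third, let $\phi_*(t)\le\theta\le t$, so that $\theta\ge t-\bar D$. If $\theta<0$, then $t<\bar D$ and $|U(\theta)|^2\le\Gamma(0)$. If $\theta\ge0$, then (10) gives

$$|U(\theta)|\le g\|K\|\Big(\max_{[\theta,t+\bar D]}|Z|+e^{\|A\|\bar D}|\tilde Z(\theta)|\Big).$$

Since $J(t+\bar D)\le J(t)+\bar De^{\alpha\bar D}$, we conclude that

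$$\Gamma(t)\le Me^{-2\beta t+2\kappa J(t)}\Gamma(0),\tag{17}$$

where $M$ depends only on the matrices, $\eta$, $g$ and $\bar D$.

**Step 2: Sufficiency.** Suppose that $\epsilon+\rho<\epsilon_F^*$. Take $\eta=\epsilon+\rho$, $g=e^{\|F\|\eta}$ and $\beta=\alpha$. By (9), $\mathcal B$ is empty, so (17) gives (14) with $\mu=2\alpha$. This proves (a) and the "if" part of (b).

**Step 3: Necessity.** Under the hypotheses of (b), suppose that $\epsilon$ is tolerated. Let $x$ solve (5) with $|\delta|\le\epsilon$. By Lemma 2(b), $x$ is the plant state of a closed-loop solution whose horizon error is at most $\epsilon$. Hence

$$|x(s)|^2\le MM_2e^{-\mu s}\|x_0\|_\infty^2,$$

with constants independent of $\delta$. So $\epsilon$ is admissible, and Lemma 1 gives $\epsilon<\epsilon_F^*$.

For (c), the law does not depend on $F$ when $\hat\psi\le\psi$, so we may take $F=0$. Then (5) depends only on $\delta^-$, and the necessity argument needs only $\delta\le0$. Such errors are realized by underestimates. ∎

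*Proof of Theorem 2.* By (16), the input delay is order-preserving. The substitution $\theta=\phi_1(s)$, together with $t\le\sigma(t)\le t+\bar D$, gives

$$\pi_3E_p(\hat\psi)\le\limsup_{t\to\infty}\frac1t\int_0^t|\delta(s)|^p\,ds\le\frac{E_p(\hat\psi)}{\pi_2}.\tag{18}$$

We take $g=\sup_{r\ge0}\|e^{Fr}\|$, so that $\kappa$ does not depend on the delays.

**Step 1: Stability, parts (a) and (c).** For (a), fix $0<\eta<\min\{1,\epsilon_F^*\}$ and set

$$\beta=\min\{\alpha,p\}\frac{\ln\bar D}{\bar D}\le\alpha.$$

The function $\beta r-p\ln r$ is convex, equals $\beta$ at $r=1$, and is nonpositive at $r=\bar D$. Hence $e^{\beta r}\le e^\alpha\max\{1,r^p\}$ on $[0,\bar D]$, and

$$\mathbf 1_{\mathcal B}\,e^{\beta\delta^-}\le e^\alpha\eta^{-p}|\delta|^p.$$

Put $k_1=\min\{\alpha,p\}\eta^pe^{-\alpha}/\kappa$. The hypothesis of (a) and (18) give $\limsup_{t\to\infty}\kappa J(t)/t<\beta$, so (17) implies (14).

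In (c), the test is triggered exactly when $\hat\psi(t)-\psi(t)<-\eta$. The proof of Lemma 2(a) is unchanged, except that (11) becomes $\dot Z=AZ$ where $\delta<-\eta$. At those times the forcing is $f=-BKZ(s)$, which contains no delayed value. Elsewhere on $\mathcal B$ we have $\delta^-=0$. So (17) holds with $J(t)=\int_0^t\mathbf 1_{\mathcal B}\le\eta^{-p}\int_0^t|\delta|^p$. Taking $\beta=\alpha$ and $k_3=\alpha\eta^p/\kappa$ proves (c).

**Step 2: The unstable mode when there is no error.** For (b), write $D=\underline D$. We construct a lag $0\le\tau\le D$ and an unbounded solution of (5) with $\delta=-\tau$.

Choose a nonzero complex row vector $w$ with $wA=\lambda w$ and $a=\operatorname{Re}\lambda>0$. The scalars $z=wx$ and $y=wBKx$ satisfy

$$\dot z(s)=\lambda z(s)+y(s-\tau(s)).$$

Define a seminorm on $\mathbb R^n$ by $R(v)=\max_{0\le r\le1}|wBKe^{A_cr}v|$. There is $c_0\ge1$ such that

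$$|we^{A_cr}v|+|wBKe^{A_cr}v|\le c_0e^{-\alpha_cr}R(v),\qquad r\ge0.\tag{19}$$

To see this, suppose that $R(v)=0$ and consider $x(r)=e^{A_cr}v$. Then $y\equiv0$ by analyticity. So $z(r)=e^{\lambda r}z(0)$, and boundedness forces $z\equiv0$. Both sides of (19) therefore depend only on the component of $v$ in a fixed complement of $\ker R$. On that complement $R$ is a norm, and (19) follows from equivalence of norms.

**Step 3: Amplification with a bounded lag.** To *hold* $\theta$ on $[s,s+h)$, where $0\le\theta\le s$, means to set $\tau(r)=r-\theta$ on that interval. This gives

$$z(s+h)=e^{\lambda h}[z(s)+q_hy(\theta)],\qquad q_h=\int_0^he^{-\lambda r}\,dr.\tag{20}$$

Let $T=(\ln8)/a$. Call a time $s$ *primed* if $|q_Ty(\theta)|\le|z(s)|/2$ for some nonnegative $\theta\in[s-T,s]$. From a primed time, continue on $[s,s+T)$ as follows.

- If $|q_Ty(s)|\le2|z(s)|$, hold $\theta$. Then (20) gives $|z(s+T)|\ge4|z(s)|\ge2|q_Ty(s)|$.
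- Otherwise, hold $s$. Then (20) gives $|z(s+T)|\ge4|q_Ty(s)|\ge8|z(s)|$.

In both cases $|z|$ grows by a factor of at least 4, and the lag is at most $2T$. Moreover, $s+T$ is primed, with $s$ in the role of $\theta$, so the step can be repeated.

**Step 4: A destabilizing cycle.** Let $h=D^{-p}$ and $N=\lceil\log_4(8c_0D^p)\rceil$. Choose $D_0\ge\max\{2,2T\}$ so that every $D\ge D_0$ satisfies

$$h\le T,\qquad|q_h|\ge h/2,\qquad c_0e^{-\alpha_c(D-1)}\max\{1,|q_T|\}\le h/8.$$

Start at $t_0=0$ from a constant history with $wx(0)\ne0$. By (19), $R(x(0))>0$. Given the solution up to $t_j$, put $R_j=R(x(t_j))$ and $s_j=t_j+D-1$, and proceed in three phases.

1. Set $\tau=0$ on $[t_j,s_j)$. Some $\theta_j\in[t_j,t_j+1]$ then has $|y(\theta_j)|=R_j$. By (19), both $|z(s_j)|$ and $|q_Ty(s_j)|$ are at most $hR_j/8$.

2. Hold $\theta_j$ on $[s_j,s_j+h)$. The lag is at most $D-1+h\le D$. By (20), $|z(s_j+h)|\ge hR_j/4$. So $s_j+h$ is primed, with $s_j$ in the role of $\theta$.

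3. Apply Step 3 a total of $N$ times, ending at $t_{j+1}=s_j+h+NT$.

We obtain $|z(t_{j+1})|\ge4^NhR_j/4\ge2c_0R_j$. By (19) at $r=0$, it follows that $R_{j+1}\ge2R_j$, so $x$ is unbounded.

Each cycle lasts at least $D-1$, and

$$\int_{t_j}^{t_{j+1}}\tau(s)^p\,ds\le hD^p+NT(2T)^p=1+NT(2T)^p.$$

Since $N=O(\ln D)$, the long-run mean of $\tau^p$ is at most $k_2\ln D/D$ for a suitable $k_2$. By Lemma 2(b), $x$ is a closed-loop plant state for $\hat\psi=\psi-\tau\circ\sigma$. The error (8) of this horizon equals $-\tau$ from time $\sigma(0)$ on, so (18) gives the required bound on $E_p(\hat\psi)$. ∎

## 5. Numerical example

*Problem formulation:* We take the plant and gains of [1, Section 5]:

$$A=\begin{bmatrix}0&1\\1&2\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}1&-1\end{bmatrix},\quad K=\begin{bmatrix}-4&-4\end{bmatrix},\quad L=\begin{bmatrix}-4\\-8\end{bmatrix}.$$

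All figures below come from closed-form expressions.

*Lower bounds:* Here $G(\zeta)=[1,\ \zeta]^T/(\zeta^2+2\zeta+3)$. Writing $\nu=\omega^2$, we find

$$\gamma^2=\max_{\nu\ge0}\frac{16\nu(1+\nu)}{\nu^2-2\nu+9}=10+6\sqrt3,$$

attained at $\nu=3+2\sqrt3$. Thus $\epsilon_0^*\ge1/\gamma>0.221$.

For $F=A$, we have $\|KA\|^2=160$ and $\sup_\omega|G(i\omega)|^2=(1+\sqrt3)/8$. Hence $\gamma_A(r)^2\le20(1+\sqrt3)e^{2(1+\sqrt2)r}$. At $\epsilon=0.1$ the left side of (7) is below $0.91$, so $\epsilon_A^*>0.1$.

*Upper bound:* With a constant lag $\tau$, the characteristic equation of (5) is

$$\zeta^2-2\zeta-1+4(\zeta+1)e^{-\zeta\tau}=0.$$

It has the root $i\omega$ for $\omega^2=5+2\sqrt{10}$ and

$$\tau=\frac1\omega\Big(\arctan\omega-\arctan\frac{2\omega}{1+\omega^2}\Big)=0.2324\ldots$$

Therefore $\epsilon_F^*<0.233$ for every $F$.

*Comparison:* For $D_1=D_2\equiv D$, the smallness condition [1, Eq. (72)] implies, for every choice of its Lyapunov weights,

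$$\epsilon^*\le\frac{e^{-\|A\|D}}{\|K\|\|B\|(1+\|A\|D)\sqrt{3e\bar\beta_1}},\qquad\bar\beta_1=3+\frac{3D\|K\|^2\|B\|^2}{2\|A_c\|}\big(e^{2\|A_c\|D}-1\big).$$

This follows by comparing the second entry of its maximum with the second entry of its minimum, and using $be^{-b}\le1/e$ for its weight $b$.

| Delays | Certified in [1] | Exact tolerance, $F=A$ | Exact tolerance, $F=0$ |
|---|---|---|---|
| $D=1$ | below $2\times10^{-5}$ | in $(0.1,\,0.233)$ | in $(0.221,\,0.233)$ |
| $D=3$ | below $2\times10^{-11}$ | in $(0.1,\,0.233)$ | in $(0.221,\,0.233)$ |

By Corollary 1, the single step $h=0.2$ in (15) stabilizes this plant for all delays that satisfy Assumption 1 and preserve the order of the inputs.

## 6. Conclusion

In this work, we showed that a horizon error acts on the predictor loop as a perturbation of the delay-free loop. For order-preserving input delays at least as long as the error bound, this gives a necessary and sufficient condition that does not involve the delays. Under two-sided rate bounds and a bounded completion rule, errors need only be small in the mean. The resulting order $\ln D/D$ is optimal for exponentially unstable plants with input delay comparable to $D$.

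The overshoot $M$ still depends on the delay length. The margin $\epsilon_F^*$ is characterized exactly but in general only bounded in closed form, and the best constant in the $\ln D/D$ law is not determined here.

## Appendix. Proof of Lemma 1

Below, $c$ denotes constants independent of $\delta$, of the solution, of time, and of the parameters $\vartheta$ and $S$.

*The admissible set.* Zero is admissible because $A_c$ is Hurwitz. Every nonnegative number below an admissible one is also admissible. It therefore suffices to show that any admissible $\epsilon$, with rate $\alpha$, can be increased.

Let $0<\vartheta\le1$, $|\delta|\le\epsilon+\vartheta$ and $H=\epsilon+1$. Let $\delta_0$ be the truncation of $\delta$ to $[-\epsilon,\epsilon]$. On $[0,2H]$, Grönwall's inequality gives $|x|\le c\|x_0\|_\infty$. For $s\ge2H$, the function $x$ solves (5) with error $\delta_0$ and an additive forcing $f$ satisfying

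$$|f(s)|\le c\vartheta\max_{[s-2H,s]}|x|.$$

This holds because $e^{Fr}$ is Lipschitz on $[0,H]$ and $|\dot x(r)|\le c\max_{[r-H,r]}|x|$ for $r\ge H$.

As in Step 1 of the proof of Theorem 1, admissibility of $\epsilon$ alone bounds the fundamental matrix for $\delta_0$ by $ce^{-\alpha(s-r)}$. Variation of constants from time $2H$ then shows that $W(s)=\max_{0\le r\le s}e^{\alpha r/2}|x(r)|$ satisfies

$$W(s)\le c\|x_0\|_\infty+c\vartheta W(s).$$

For small $\vartheta$ the last term can be absorbed, so $\epsilon+\vartheta$ is admissible.

*Condition (7).* Let $|\delta|\le\epsilon$. Write (5) as $\dot x=A_cx+Bv$, where

$$v(s)=Ke^{F\delta^+(s)}x(s-\delta^-(s))-Kx(s).$$

On $[0,\epsilon]$ we have $|v|\le c\|x_0\|_\infty$. For $s\ge\epsilon$, the value $v(s)$ equals $-\int_{s-\delta^-(s)}^sK\dot x(r)\,dr$ or $\int_0^{\delta^+(s)}KFe^{Fr}x(s)\,dr$, according to the sign of $\delta(s)$. By the Cauchy–Schwarz inequality,

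$$|v(s)|^2\le\epsilon\int_{s-\epsilon}^s|K\dot x(r)|^2dr+\epsilon\int_0^\epsilon|KFe^{Fr}x(s)|^2dr.$$

For $0<\alpha<\alpha_c$ and $S>0$, put $\|f\|_S^2=\int_0^Se^{2\alpha s}|f(s)|^2ds$. Integration gives

$$\|v\|_S^2\le c\|x_0\|_\infty^2+\epsilon^2e^{2\alpha\epsilon}\|K\dot x\|_S^2+\epsilon\int_0^\epsilon\|KFe^{Fr}x\|_S^2\,dr.$$

The transfer functions from $v$ to $K\dot x$ and to $KFe^{Fr}x$ are $\zeta KG(\zeta)=KB+KA_cG(\zeta)$ and $KFe^{Fr}G(\zeta)$. Let $\gamma^{(\alpha)}$ and $\gamma_F^{(\alpha)}(r)$ be the suprema of their norms on $\operatorname{Re}\zeta=-\alpha$. Parseval's identity and causality give

$$\|K\dot x\|_S\le\gamma^{(\alpha)}\|v\|_S+c|x(0)|,\qquad\|KFe^{Fr}x\|_S\le\gamma_F^{(\alpha)}(r)\|v\|_S+c|x(0)|.$$

By the resolvent identity, $G(i\omega-\alpha)\to G(i\omega)$ uniformly in $\omega$ as $\alpha\to0$. Hence these suprema tend to $\gamma$ and $\gamma_F(r)$, uniformly for $r\in[0,\epsilon]$. By (7), we can fix $\alpha>0$ and $\chi<1$ such that

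$$\|v\|_S^2\le\chi\|v\|_S^2+c\|x_0\|_\infty\big(\|v\|_S+\|x_0\|_\infty\big).$$

Thus $\|v\|_S\le c\|x_0\|_\infty$ for every $S$. Applying the Cauchy–Schwarz inequality to

$$x(s)=e^{A_cs}x(0)+\int_0^se^{A_c(s-r)}Bv(r)\,dr$$

now gives (6). ∎
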